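# Gap-Independent Convergence of a Local Multilevel Jacobi–Davidson Method on Adaptive Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Liang and Xu proved that a local multilevel preconditioned Jacobi–Davidson (PJD) method for the first eigenpair of $-\nabla\cdot(\rho\nabla u)=\lambda u$ on a polygon contracts with a factor $1-c/\min\{|\log h_{\min}|^2,\rho_{\max}\}$, provided that the coarsest mesh resolves the first spectral gap. We modify their method by placing local pieces of the current iterate in the coarse space. We consider linear elements on bisection meshes, with $\rho$ resolved by an initial mesh of $n_0$ triangles, and prove two results. First, if the initial eigenvalue error is below a threshold that depends on the problem but not on the level, every step contracts by a factor that depends only on the regularity of the initial mesh. This factor is independent of the coefficient and of the spectrum, and the initial mesh need not be fine. Second, under a mesh condition that involves $\rho_{\max}$ but not the gap, a shifted variant needs no initial guess. It encloses the discrete eigenvalue to relative accuracy $\varepsilon$ in $O(\log(2n_0)\log(1/\varepsilon))$ multilevel cycles, with a constant that depends on $\rho_{\max}$ but not on the gap. No discrete maximum principle is assumed. A cycle costs $O(N)$ operations plus a coarse problem of dimension $O(n_0(1+\log(h_0/h_{\min})))$.

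**Keywords:** PDE eigenvalue problems, adaptive finite elements, local multilevel method, preconditioned Jacobi–Davidson method, spectral gap

## 1 Introduction

Re-entrant corners, cracks and material interfaces produce singular eigenfunctions. These are usually approximated by the adaptive finite element method (AFEM),
$$\text{SOLVE}\rightarrow\text{ESTIMATE}\rightarrow\text{MARK}\rightarrow\text{REFINE}.$$
The meshes generated by this loop are quasi-optimal [7], and so is the total work if a suitable algebraic eigensolver is available [4]. This paper concerns that eigensolver.

The Jacobi–Davidson method [18] is a natural candidate. On quasi-uniform meshes it has been analysed with two-level preconditioners by Wang and Xu [22], and for clusters by Liang, Wang and Xu [15]. On adaptive meshes, linear complexity requires local smoothing [23, 25]. For jump coefficients, the bounds for local multilevel methods in general contain logarithmic factors [5, 6].

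Guo, Liang and Xu [12] combined these two lines of work, and their analysis has since been extended to Maxwell's equations [16]. Their main theorem gives a contraction factor $1-c/C_h^\rho$, where $C_h^\rho=\min\{|\log h_{\min}|^2,\rho_{\max}\}$. The constants depend on the gap $\lambda_2-\lambda_1$. The coarse mesh size must be small in terms of $C_h^\rho$ and of the gap. In particular, the first coarse eigenvalue must lie below the second fine one. For the checkerboard example of [12], no fixed coarse mesh achieves this for all contrasts (Remark 2).

Several known ideas bear on these restrictions. Scheichl, Vassilevski and Zikatanov [17] obtain coefficient robustness for source problems by refining the coarse grid near cross points. Exact interpolation schemes [3, 21] keep the current iterate in the coarse space. Theisen and Stamm [20] treat a collapsing gap for periodic Schrödinger operators, using a coarse space of localized copies of a precomputed cell eigenfunction. Ahmadinejad, Jambulapati, Saberi and Sidford [1] compute Perron eigenvalues in nearly linear time by alternating shifts with positive rescalings. Their method needs an M-matrix, and finite element matrices on general meshes need not even have nonnegative inverses [10].

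We use a coarse mesh graded as in [17], and enrich it with one local piece of the iterate per coarse triangle. For the first eigenpair in two dimensions we prove the following.

- Once the eigenvalue error is below a problem-dependent threshold, each step contracts by a factor independent of the level, the coefficient and the spectrum. No smallness of the initial mesh size is required (Theorem 1(ii)).
- Under a mesh condition that depends on $\rho_{\max}$ but not on the gap, the asymptotic factor is independent of the gap even when the finest mesh does not resolve it (Theorem 1(iii)).
- Under the same condition, a shifted variant converges globally at a rate independent of the gap, with $O(\log(2n_0))$ cycles per step (Theorem 2).

In the last two results the constants depend on $\rho_{\max}$. The analysis rests on the fact that a function of small shifted energy is, locally, almost a multiple of the ground state. We prove this for the continuous problem uniformly in the jumps. We also prove it for the discrete problem, with no sign condition on the matrices.

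Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 collects the multilevel lemmas. Section 5 states and proves the convergence results.

## 2 Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain. Slits are allowed. Their two sides count as different parts of $\partial\Omega$, and distances and neighbourhoods are taken inside $\Omega$. Let $\mathcal T_0$ be a shape-regular, quasi-uniform triangulation with $n_0$ elements and mesh size $h_0$. The coefficient $\rho$ is constant on each element and satisfies $1\le\rho\le\rho_{\max}$. No quasi-monotonicity is assumed. On $V=H_0^1(\Omega)$ put
$$a(u,v)=\int_\Omega\rho\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv,\qquad E_\sigma=a-\sigma b .$$
We write $\|v\|_A^2=a(v,v)$ and $E_\sigma(v)=E_\sigma(v,v)$. The eigenvalues of $a$ with respect to $b$ are $\lambda_1<\lambda_2\le\cdots$, and $u_1>0$ is the first eigenfunction. Eigenfunctions are normalized in $L^2$.

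Let $\mathcal T_L$ be any conforming mesh obtained from $\mathcal T_0$ by newest vertex bisection. We assume the usual initial labelling, for which all uniform refinements are conforming [2]. The mesh $\mathcal T_L$ has $N$ elements, with diameters between $h_{\min}$ and $h_{\max}$. Its linear finite element space is $V_L\subset V$, with eigenpairs $(\lambda_{i,L},u_{i,L})$ and nodal interpolant $I$.

The symbols $\lesssim$ and $\simeq$ hide *geometric constants*, which depend only on the shape regularity and quasi-uniformity of $\mathcal T_0$. Constants written $c_\rho,C_\rho$ may also depend on $\rho_{\max}$. Neither kind depends on $n_0$, $\mathcal T_L$ or the spectrum.

For $T\in\mathcal T_0$ let $\omega_T^k$ be the patch formed by $T$ and $k$ layers of its neighbours. Let $\mathcal T_0'$ be a uniform refinement of $\mathcal T_0$ by a fixed number of generations, such that each $T$ contains an element $D_T\in\mathcal T_0'$ whose vertices are interior to $T$. We denote by $\ell_T(v)$ the mean of $v$ over $D_T$.

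## 3 The adaptive multilevel PJD method

Let $d$ be the distance to the set of vertices of $\mathcal T_0$, and let $\theta>0$ be the small geometric constant of Lemma 1. Starting from $\mathcal T_0$, refine every triangle $K\notin\mathcal T_L$ whose diameter satisfies $H_K>\theta\,d(K)$, with conforming closure, until none is left. The result is the coarse mesh $\mathcal T_*$. It lies between $\mathcal T_0$ and $\mathcal T_L$, and $V_*$ denotes its finite element space.

Let $\mathcal S_l$ arise from $\mathcal T_*$ by performing all bisections of $\mathcal T_L$ that create elements of generation at most $l$. These meshes are conforming, because conforming bisection meshes form a lattice [9]. We have $\mathcal S_0=\mathcal T_*$ and $\mathcal S_J=\mathcal T_L$ for some $J$. The elements of $\mathcal S_l\setminus\mathcal S_{l-1}$ have diameter $\simeq h_l:=2^{-l/2}h_0$. Let $\mathcal M_l$ be the set of their vertices in $\Omega$, and let $\phi_{l,x}$ be the hat function of $\mathcal S_l$ at $x$. Then $\sum_l\#\mathcal M_l\lesssim N$.

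Each interior node $x$ is assigned an *owner* $K(x)\in\mathcal T_*$, a coarse element of largest coefficient among those containing $x$. Choose $T_l(x)\in\mathcal S_l$ inside $K(x)$ with vertex $x$, and change it only by passing to a child when it is bisected. Define $\pi_lv$ on $\mathcal S_l$ by letting $\pi_lv(x)$ be the value at $x$ of the $L^2(T_l(x))$-projection of $v$ onto affine functions. Boundary values are zero. For $v\in V_L$ we have $\pi_Jv=v$, and $\pi_lv-\pi_{l-1}v$ vanishes at the nodes outside $\mathcal M_l$. Hence
$$v=\pi_0v+\sum_{K}P_Kv,\qquad P_Kv:=\sum_{l\ge1}\ \sum_{x\in\mathcal M_l,\ K(x)=K}\alpha_{l,x}(v)\,\phi_{l,x},\tag{1}$$
where $\alpha_{l,x}(v)=(\pi_lv-\pi_{l-1}v)(x)$. We call $K$ *active* if it owns a node of some $\mathcal M_l$. Sums over $K$ run over the active elements.

**Definition 3.1.** For $u\in V_L$ and a linear functional $r$ on $V_L$, set
$$X(u)=V_*+\operatorname{span}\{P_Ku:\ K\text{ active}\},\qquad Br=\sum_{l\ge1}\sum_{x\in\mathcal M_l}\frac{r(\phi_{l,x})}{\|\phi_{l,x}\|_A^2}\,\phi_{l,x}.$$
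For a subspace $X\subset V_L$ and $\sigma<\lambda_{1,L}$, set $B_{\sigma,X}r=t_X+Br$, where $t_X\in X$ solves $E_\sigma(t_X,v)=r(v)$ for all $v\in X$.

By (1), $u\in X(u)$. The Jacobi–Davidson correction equation at $(\lambda^j,u^j)$ asks for $t\perp u^j$ such that $E_{\lambda^j}(t,v)=r^j(v)$ for all $v\perp u^j$, where $r^j=-E_{\lambda^j}(u^j,\cdot)$. We treat its fine scales with $B$ and leave its coarse part to the Rayleigh–Ritz step.

**Algorithm 1** (PJD with a localized iterate).

1. Take $u^0\in V_L$ with $\|u^0\|_0=1$, for instance the output of the previous level. Set $\lambda^0=a(u^0,u^0)$.
2. For $j=0,1,\dots$ compute $t^{j+1}=Br^j-b(Br^j,u^j)u^j$.
3. Let $(\lambda^{j+1},u^{j+1})$ be the first Ritz pair in $W^{j+1}=X(u^j)+\operatorname{span}\{t^{j+1}\}$, with $\|u^{j+1}\|_0=1$.

Unlike the smoother of [12], $B$ is additive and unshifted. Earlier search directions may be kept in $W^{j+1}$, but are not needed.

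**Algorithm 2** (shifted variant with parameters $\tau$ and $\nu$).

1. Set $\sigma_0=0$, $X_0=V_*$, and $y_T^0=1$ for $T\in\mathcal T_0$.
2. For $k=0,1,\dots$ apply $\nu$ conjugate gradient steps, started at zero and preconditioned by $B_{\sigma_k,X_k}$, to the problem $E_{\sigma_k}(u,\cdot)=\sum_Ty_T^k\ell_T$ on $V_L$. Call the result $\tilde u^k$.
3. Set $X_{k+1}=X(\tilde u^k)$, and let $\Lambda_k$ be the first Ritz value in $X_{k+1}$.
4. Set $\sigma_{k+1}=\sigma_k+\tau(\Lambda_k-\sigma_k)$ and $y_T^{k+1}=\bigl(y_T^k/\ell_T(\tilde u^k)\bigr)^{1/2}$.

Raising the shift gradually follows [1]. The update of $y$ is a step of symmetric matrix scaling [13].

The operator $B$, all the pieces $P_Ku$, and the coarse matrices are computed by sweeps through the bisection forest in $O(N)$ operations. What remains is a sparse coarse problem of dimension $O(n_*)$, where $n_*=\#\mathcal T_*$. By Lemma 1, $n_*$ grows only logarithmically in $1/h_{\min}$.

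## 4 Preliminaries on multilevel subspaces

**Lemma 1.** *If $\theta$ is a sufficiently small geometric constant, then $n_*\lesssim n_0(1+\log(h_0/h_{\min}))$. Each active $K$ satisfies $H_K\simeq\theta d(K)$ and has a square $Q_K$ of side $\simeq H_K$ that contains all coarse elements touching $K$. The concentric square $8Q_K$ either lies inside an element of $\mathcal T_0$, or is cut into two equal rectangles by one edge of $\mathcal T_0$ and meets no other edge. The squares $Q_K$ have bounded overlap.*

*Proof.* If $K$ is created when a marked element $K'$ is refined, then $H_{K'}\lesssim H_K$ and $\operatorname{dist}(K,K')\lesssim H_K$ [2, 19]. Hence $\theta d(K)\lesssim H_K$ for all $K\in\mathcal T_*$. There are therefore $O(\theta^{-2}n_0)$ coarse elements of each generation. An active element touches some $K'\in\mathcal T_*\setminus\mathcal T_L$, and $H_{K'}\le\theta d(K')$. This gives $H_K\simeq\theta d(K)$.

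Take a square of side $\simeq H_K$ centred in $K$ that contains its neighbours. If its eightfold dilate meets an edge of $\mathcal T_0$, replace it by a square twenty times as large, centred on that edge and aligned with it. For small $\theta$ no second edge is met, and $d\simeq d(K)$ on $Q_K$. The latter gives the bounded overlap. ∎

Let $\rho_K=\rho|_K$. If $Q_K$ is cut by an edge and $K$ lies on the side of strictly larger coefficient, let $G_K$ be that half of $Q_K$. Otherwise let $G_K=Q_K$. If the edge lies on $\partial\Omega$, functions are extended by zero to the other half. Since $\rho\ge\rho_K$ on $G_K\cap\Omega$,
$$\sum_K\rho_K|v|_{1,G_K}^2\lesssim\|v\|_A^2.\tag{2}$$
Let $|||z|||^2$ be the minimum of $\sum\alpha_{l,x}^2\|\phi_{l,x}\|_A^2$ over all representations $z=\sum_{l\ge1}\sum_{x\in\mathcal M_l}\alpha_{l,x}\phi_{l,x}$. Note that $\|\phi_{l,x}\|_A^2\simeq\rho_{K(x)}$.

**Lemma 2.** *It holds that $\|z\|_A\lesssim|||z|||$ and $\|z\|_0\lesssim h_0|||z|||$.*

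*Proof.* The level-$l$ part $z_l$ is piecewise linear on a uniform refinement of mesh size $\simeq h_l$. On each $T\in\mathcal T_0$ the strengthened Cauchy–Schwarz inequality [24] gives
$$|z|_{1,T}^2\lesssim\sum_lh_l^{-2}\|z_l\|_{0,T}^2\lesssim\sum_l\sum_{x\in\overline T}\alpha_{l,x}^2.$$
Multiply by $\rho|_T$, use $\rho|_T\le\rho_{K(x)}$, and sum over $T$. The second bound follows from $\|z_l\|_0^2\lesssim h_l^2\sum_x\alpha_{l,x}^2$. ∎

**Lemma 3 (stable decomposition).** *For $u,v\in V_L$ and any numbers $c_K$, there is a splitting $v=\xi+z$ with $\xi\in X(u)$ and*
$$|||z|||^2\lesssim\sum_K\rho_K|v-c_Ku|_{1,G_K}^2 .$$
*If all $c_K$ vanish, then $\xi\in V_*$.*

*Proof.* Take $\xi=\pi_0v+\sum_Kc_KP_Ku$ and $z=\sum_KP_K(v-c_Ku)$. It suffices to prove that
$$\sum_l\sum_{x\in\mathcal M_l,\,K(x)=K}\alpha_{l,x}(v)^2\lesssim|v|_{1,G_K}^2\qquad\forall\,v\in V_L.\tag{3}$$
The number $\alpha_{l,x}(v)$ involves $T_l(x)$ and the triangles $T_{l-1}(x')$, where $x'$ is either $x$ or an endpoint of the edge that $x$ bisects. These nodes lie in $\overline K$, so their owners touch $K$ and have coefficient at least $\rho_K$. All these triangles therefore lie in $G_K$. For $x'\in\partial\Omega$, the value zero is the value of the projection on a mirror triangle in the exterior half of $G_K$.

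Thus $\alpha_{l,x}$ is a functional on $L^2(G_K)$ that annihilates affine functions. Subtract the mean of $v$ and extend from the rectangle $G_K$ to $\tilde v\in H^1(\mathbb R^2)$ with $|\tilde v|_1\lesssim|v|_{1,G_K}$. Let $\tilde v_l$ be the part of $\tilde v$ with frequencies $|\zeta|\le1/h_l$. On a disc $S$ of radius $\simeq h_l$ about $x$,
$$\alpha_{l,x}(v)^2\lesssim h_l^{-2}\|\tilde v-\tilde v_l\|_{0,S}^2+h_l^2|\tilde v_l|_{2,S}^2 .$$
For fixed $l$ these discs have bounded overlap. Now (3) follows from Plancherel's theorem and $\sum_l\min\{h_l^{-2},h_l^2|\zeta|^4\}\lesssim|\zeta|^2$. ∎

We say that $X$ has property $\mathrm{AP}(\sigma,\Gamma)$ if every $v\in V_L$ splits as $v=\xi+z$ with $\xi\in X$ and $|||z|||^2\le\Gamma E_\sigma(v)$. By (2) and Lemma 3, $V_*$ has $\mathrm{AP}(0,\Gamma)$ with $\Gamma\lesssim1$.

**Lemma 4.** *Let $0\le\sigma<\lambda_{1,L}$ and let $X$ have $\mathrm{AP}(\sigma,\Gamma)$. Then $E_\sigma$ preconditioned by $B_{\sigma,X}$ has condition number $\lesssim1+\Gamma$.*

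*Proof.* The quadratic form of $B_{\sigma,X}^{-1}$ is $\min_{v=\xi+z}\{E_\sigma(\xi)+|||z|||^2\}$. By Lemma 2 and $E_\sigma\le a$, it is $\gtrsim E_\sigma(v)$. It is $\lesssim(1+\Gamma)E_\sigma(v)$ because $E_\sigma(\xi)\le2E_\sigma(v)+2\|z\|_A^2$. ∎

Choose the sign of $u^j$ so that $\beta_j:=b(u^j,u_{1,L})\ge0$, and put
$$e^j=u^j-\beta_ju_{1,L},\qquad\Delta_j=\lambda^j-\lambda_{1,L},\qquad\|v\|_E^2=E_{\lambda_{1,L}}(v).$$
Then $\|e^j\|_E^2=\Delta_j$, so every bound on $\Delta_j$ is also a bound on the eigenfunction error.

**Lemma 5.** *Let $\lambda^j\le2\lambda_{1,L}$. Suppose that $e^j=\xi+z$ with $\xi\in X(u^j)$ and $|||z|||^2\le\Gamma\Delta_j$, where $\Gamma\ge1$. Then $\lambda^j-\lambda^{j+1}\gtrsim\beta_j^4\Delta_j/\Gamma$.*

*Proof.* Drop the index $j$. We have $-r(e)=\Delta(1-\|e\|_0^2)=\beta^2\Delta$. With $\eta^2=r(Br)$, we have $|r(z)|\le\eta|||z|||$ and $|||Br|||\le\eta$. Put
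$$p=-\xi+\sqrt{\Gamma\Delta}\,Br/\eta\in W^{j+1},$$
omitting the last term if $\eta=0$. Then $r(p)\ge\beta^2\Delta$. Lemma 2 gives $E_\lambda(p)\le\|p\|_E^2\lesssim\Gamma\Delta$. Since $\Delta\le\lambda_{1,L}$, it also gives $\|p\|_0\lesssim\sqrt\Gamma$. For $s=c\beta^2/\Gamma$ with a small geometric constant $c$,
$$E_\lambda(u+sp)=-2s\,r(p)+s^2E_\lambda(p)\le-c\beta^4\Delta/\Gamma,\qquad\|u+sp\|_0\lesssim1 .$$
The Rayleigh quotient of $u+sp$ is an upper bound for $\lambda^{j+1}$, which proves the claim. ∎

## 5 The main convergence results

Some of the results use the mesh condition
$$\lambda_{1,L}h_0^2\le c_0,\qquad h_{\max}\le\delta_0h_0,\tag{M}$$
where $c_0,\delta_0>0$ depend only on the geometric constants and on $\rho_{\max}$.

**Theorem 1.** *There are geometric constants $c,q\in(0,1)$ for which Algorithm 1 has the following properties.*

*(i) If $\lambda^j<\lambda_{2,L}$, then*
$$\frac{\lambda^{j+1}-\lambda_{1,L}}{\lambda_{2,L}-\lambda^{j+1}}\le\Bigl(1-c\,\frac{\lambda_{2,L}-\lambda_{1,L}}{\lambda_{2,L}}\Bigr)^2\frac{\lambda^j-\lambda_{1,L}}{\lambda_{2,L}-\lambda^j}.$$

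*(ii) There is $\varepsilon_0>0$, depending on $\mathcal T_0$ and $\rho$ but not on $\mathcal T_L$, such that $\lambda^0-\lambda_1\le\varepsilon_0$ implies*
$$\lambda^{j+1}-\lambda_{1,L}\le q\,(\lambda^j-\lambda_{1,L}),\qquad\|e^{j+1}\|_E\le\sqrt q\,\|e^j\|_E\qquad\forall\,j\ge0 .$$

*(iii) Under (M), $\lambda_{1,L}$ is simple, and the sign of $u_{1,L}$ can be chosen so that all $\ell_T(u_{1,L})$ are positive. Put $\kappa_j=\min\{\beta_j,\ \min_T\ell_T(u^j)/\ell_T(u_{1,L})\}$. If $\kappa_j>0$ and $\lambda^j\le2\lambda_{1,L}$, then*
$$\lambda^{j+1}-\lambda_{1,L}\le(1-c_\rho\kappa_j^4)(\lambda^j-\lambda_{1,L}).$$

**Theorem 2.** *Assume (M). There are constants $c_\rho,C_\rho$ such that, for $0<\tau\le c_\rho$ and $\nu\ge C_\rho\log(2n_0)$, Algorithm 2 is well defined and*
$$\sigma_k<\lambda_{1,L}\le\Lambda_k,\qquad\Lambda_k-\sigma_k\le C_\rho(1-\tau)^k\lambda_{1,L}\qquad\forall\,k\ge0 .$$

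**Remark 1.** Part (i) combines the grading idea of [17] with the estimate of [14], and is included to cover all $\lambda^0<\lambda_{2,L}$. In (ii), the factor $q$ does not depend on the gap, but the threshold $\varepsilon_0$ does. A convergent AFEM passes this threshold after finitely many levels, with $\mathcal T_0$ unchanged. In (iii), $\kappa_j\to1$ as $\lambda^j\to\lambda_{1,L}$. Condition (M) does not involve the gap. Starting from any mesh that resolves $\rho$, it is met by taking $\mathcal T_0$ to be a bounded number of uniform refinements of that mesh, and $\mathcal T_L$ at least a bounded number of generations finer. Both numbers depend only on the geometric constants and $\rho_{\max}$.

**Remark 2.** In Example 3 of [12], $\rho=1$ on two opposite quarters of the unit square and $\rho=\mu$ on the other two. Dirichlet eigenfunctions of the first two quarters give $\lambda_2\le8\pi^2$. As $\mu\to\infty$, weak limits of normalized functions of bounded energy vanish on the other two quarters. Hence $\lambda_1\to8\pi^2$, while on a fixed coarse mesh the first eigenvalue $\lambda_{1,0}$ has a strictly larger limit. The hypothesis $\lambda_{1,0}<\lambda_{2,L}$ of [12] therefore fails for large $\mu$ and sufficiently fine $\mathcal T_L$. Theorem 1(ii) holds with the same $\mathcal T_0$ and $q$ for all $\mu$, although the level from which it applies depends on $\mu$.

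The proofs rest on two estimates, which are verified in Sections 5.1 and 5.2.

**(A1)** For $v\in V$ there are numbers $c_K$ such that
$$\sum_K\rho_K|v-c_Ku_1|_{1,G_K}^2\lesssim E_{\lambda_1}(v).$$
If $d(K)\ge s>0$, then $|c_K|\le C(s)\|v\|_0$, where $C(s)$ depends only on $s$, $\mathcal T_0$ and $\rho$.

**(A2)** Assume (M). Let $0\le\sigma<\lambda_{1,L}$ and $0\ne y\ge0$, and let $u\in V_L$ solve
$$E_\sigma(u,v)=\sum_Ty_T\ell_T(v)\qquad\forall\,v\in V_L.\tag{4}$$
Then all $\ell_T(u)$ are positive. With $c_T=\ell_T(v)/\ell_T(u)$,
$$\sum_T|v-c_Tu|_{1,\omega_T^1}^2+\sum_Ty_T\ell_T(u)\,c_T^2\le C_1E_\sigma(v)\qquad\forall\,v\in V_L,\tag{5}$$
where $C_1$ is a constant of type $C_\rho$. Any two such solutions, for possibly different $\sigma$ and $y$, have a nonnegative $L^2$ inner product. Moreover, $\lambda_{1,L}$ is simple, and the positivity of the means and (5) also hold for $\sigma=\lambda_{1,L}$, $y=0$ and $u=u_{1,L}$ with a suitable sign.

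**Proof of Theorem 1.** (i) By Lemma 4, a multiple $\mathcal B$ of $B_{0,V_*}$ satisfies $\|\mathrm{id}-\mathcal BA\|_A\le\gamma$, where $A$ is the operator of $a$ and $\gamma<1$ is a geometric constant. By the theorem of Knyazev and Neymeyr [14], the Rayleigh quotient of $u^j+\mathcal Br^j$ satisfies the stated inequality with $c=1-\gamma$. This vector lies in $W^{j+1}$.

(ii) Let $g=\lambda_2-\lambda_1$ and require $\varepsilon_0\le\min\{g/4,\lambda_1\}$. The values $\lambda^j$ do not increase, so it suffices to treat one step, and we drop the index $j$. Since $\lambda_{2,L}-\lambda_{1,L}\ge3g/4$,
$$\|e\|_0^2\le\frac{4\Delta}{3g}\le\frac13,\qquad\beta^2\ge\frac23,\qquad E_{\lambda_1}(e)\le\frac43\Delta .$$
Expanding $u$ in the exact eigenfunctions gives $\min_\pm\|u\mp u_1\|_A^2\le C_*\varepsilon_0$, with $C_*$ depending only on $\lambda_1$ and $\lambda_2$. Replacing $u_1$ by $-u_1$ in (A1) if necessary, we may assume that the minimum is attained by $u-u_1$.

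Let $\mathcal G:L^2\to V$ be the solution operator of $a$. The same expansion gives $\|e-\lambda_1\mathcal Ge\|_A^2\le E_{\lambda_1}(e)$. Since $\mathcal G$ is compact, there is $s>0$, independent of $\mathcal T_L$, such that
$$\lambda_1^2\int_{\{d<2s\}}\rho|\nabla\mathcal Gv|^2\le g\|v\|_0^2\qquad\forall\,v\in L^2(\Omega).$$
Hence $\int_{\{d<2s\}}\rho|\nabla e|^2\lesssim\Delta$.

For $d(K)<s$ take $c_K=0$. For the other $K$ take the numbers given by (A1) for $v=e$. By (2) and (A1),
$$\sum_K\rho_K|e-c_Ku|_{1,G_K}^2\lesssim\Delta+C(s)^2\|e\|_0^2\,\|u-u_1\|_A^2\lesssim\bigl(1+C(s)^2C_*\varepsilon_0/g\bigr)\Delta .$$
Choose $\varepsilon_0$ so that the bracket is at most $2$. Lemmas 3 and 5 then apply with $\Gamma\lesssim1$.

(iii) Put $w_T=\ell_T(u)/\ell_T(u_{1,L})\ge\kappa$. Then
$$e-(1-\beta/w_T)u=(\beta/w_T)(u-w_Tu_{1,L}).$$
Take $c_K=1-\beta/w_T$ for $K\subset T$, and note that $G_K\cap\Omega\subset\omega_T^1$. By (5) with $v=u$ and Lemma 3, Lemma 5 applies with $\Gamma=C_\rho\beta^2/\kappa^2$. The decrease is at least $c_\rho\beta^2\kappa^2\Delta\ge c_\rho\kappa^4\Delta$. ∎

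**Proof of Theorem 2.** Let $\hat u$ be the exact solution of (4) for $(\sigma_k,y^k)$. Put $s_T=y_T^k\ell_T(\hat u)$, so that $\sum_Ts_T=E_{\sigma_k}(\hat u)$. Let $G(\sigma)_{TT'}$ be the value of $\ell_T$ at the solution of (4) with right-hand side $\ell_{T'}$. This matrix is symmetric, and its entries are positive by (A2).

We prove by induction that $0\le\sigma_k<\lambda_{1,L}$, that $X_k$ has $\mathrm{AP}(\sigma_k,2\Gamma_0)$, and that
$$\min_Ts_T\ge\frac1{4\Theta},\qquad\sum_Ts_T\le\Theta,\qquad\Theta:=C_2n_0^2,\tag{6}$$
where $\Gamma_0$ and $C_2\ge4$ are of type $C_\rho$.

For $k=0$, a test function in $V_L$ that is supported in $T$ and equals one on $D_T$ gives $s_T\ge G(0)_{TT}\ge c_\rho$. The Friedrichs inequality $\|v\|_0^2\lesssim|\Omega|\,|v|_1^2$ gives $\sum_Ts_T\lesssim n_0^2$. So the claim holds for large $C_2$ and $\Gamma_0$.

Assume the claim for $k$, and write $\sigma=\sigma_k$, $u=\tilde u^k$ and $\underline s=\min_Ts_T$. By Lemma 4 and (6), $\nu\ge C_\rho\log(2n_0)$ steps give $E_\sigma(u-\hat u)\le\underline s/(4C_1)$. Put $w_T=\ell_T(u)/\ell_T(\hat u)$. Applying (5) to $u-\hat u$ yields
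$$\tfrac12\le w_T\le\tfrac32,\qquad\sum_T|u-w_T\hat u|_{1,\omega_T^1}^2\le\underline s/4 .$$
For any $v\in V_L$, (5) gives $c_T^2\le C_1E_\sigma(v)/\underline s$, where $c_T=\ell_T(v)/\ell_T(\hat u)$. Since
$$v-(c_T/w_T)u=(v-c_T\hat u)-(c_T/w_T)(u-w_T\hat u),$$
we obtain $\sum_T|v-(c_T/w_T)u|_{1,\omega_T^1}^2\le4C_1E_\sigma(v)$. By Lemma 3, $X_{k+1}$ has $\mathrm{AP}(\sigma,\Gamma_0)$, where $\Gamma_0$ depends only on $C_1$, $\rho_{\max}$ and the geometric constants.

Put $\epsilon=\lambda_{1,L}-\sigma$ and split $u_{1,L}=\xi+z$ with $\xi\in X_{k+1}$ and $|||z|||^2\le\Gamma_0\epsilon$. By Lemma 2, $E_\sigma(\xi)\le C_\rho\epsilon$ and $\|z\|_0^2\lesssim\Gamma_0h_0^2\lambda_{1,L}$. For small $c_0$ this gives $\|\xi\|_0\ge1/2$. Hence
$$\epsilon\le\Lambda_k-\sigma\le C_3\epsilon.\tag{7}$$
If $\tau\le1/(2C_3)$, then $\epsilon/2\le\lambda_{1,L}-\sigma_{k+1}\le(1-\tau)\epsilon$. Consequently $E_{\sigma_{k+1}}\ge E_\sigma/2$, and $X_{k+1}$ has $\mathrm{AP}(\sigma_{k+1},2\Gamma_0)$.

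It remains to check (6). Write $G=G(\sigma)$ and $G'=G(\sigma_{k+1})$. Then $G'\le2G$ as quadratic forms. Also $G'\ge G$ entrywise, because each entry of $G'-G$ is $\sigma_{k+1}-\sigma$ times the $L^2$ product of two solutions of (4). Put $g_{TT'}=y_T^kG_{TT'}y_{T'}^k$, whose row sums are the $s_T$. Since $y_T^{k+1}=y_T^k/\sqrt{s_Tw_T}$, the new values $s_T'$ satisfy
$$s_T'\ge\frac23\sum_{T'}\frac{g_{TT'}}{\sqrt{s_Ts_{T'}}}\ge\frac23\sqrt{\frac{s_T}\Theta}\ge\frac1{3\Theta},$$
$$\sum_Ts_T'\le4\sum_{T,T'}\frac{g_{TT'}}{\sqrt{s_Ts_{T'}}}\le2\sum_{T,T'}g_{TT'}\Bigl(\frac1{s_T}+\frac1{s_{T'}}\Bigr)=4n_0\le\Theta .$$
This closes the induction. The theorem follows from (7). ∎

### 5.1 The estimate (A1)

Write $u=u_1$ and $w=v/u$. The classical ground state representation gives
$$\int_\Omega\rho u^2|\nabla w|^2\le E_{\lambda_1}(v).$$
It is an identity for $v\in C_c^\infty(\Omega)$, and the inequality follows by density. By bounded overlap, it suffices to bound $\rho_K|v-c_Ku|^2_{1,G_K}$ by $\mathcal D:=\int_{Q_K\cap\Omega}\rho u^2|\nabla w|^2$.

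Scale $Q_K$ to $Q_1$, where $Q_t=(-t,t)^2$. Suppose first that it is cut by an interior edge $\{x_1=0\}$. Let the coefficient be $\rho^\pm$ on $Q_t^\pm=Q_t\cap\{\pm x_1>0\}$, with $\epsilon=\rho^-/\rho^+\le1$. Let $\lambda'$ be the scaled eigenvalue divided by $\rho^-$. Before scaling, the side with coefficient $\rho^-$ contains a disc of radius $\gtrsim d(K)$. Domain monotonicity therefore gives $\lambda'\lesssim\theta^2$, which we may assume to be small.

We claim that there are $m_-\ge m_+>0$ such that
$$u\gtrsim m_+\ \text{ on }Q_1,\qquad u\gtrsim m_-|x_1|\ \text{ on }Q_1^-,\qquad|\nabla u|\lesssim m_\pm\ \text{ on }Q_1^\pm.\tag{8}$$

On $Q_8^+$ put $\bar u(x)=u(-x_1,x_2)$, $p=u+\epsilon\bar u$ and $\tilde p=\bar u-u$. The transmission conditions give $\partial_1p=0$ and $\tilde p=0$ on $\{x_1=0\}$. Moreover,
$$0\le-\Delta p\le\lambda'p,\qquad|\Delta\tilde p|\le\lambda'(\bar u+\epsilon u),\qquad(1+\epsilon)u=p-\epsilon\tilde p,\qquad(1+\epsilon)\bar u=p+\tilde p .$$
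Apply the Harnack inequality and the gradient estimate to the even extension of $p$. They give $p\simeq m_+:=p(0)$ and $|\nabla p|\lesssim m_+$ on $Q_4^+$. Since $\epsilon|\tilde p|\le p$ and $\epsilon|\Delta\tilde p|\le\lambda'p$, the gradient estimate at a flat Dirichlet boundary gives $\epsilon|\nabla\tilde p|\lesssim m_+$ on $Q_2^+$. Thus $|\nabla u|\lesssim m_+$ on $Q_2^+$. On the interface, $u=p/(1+\epsilon)\simeq m_+$. As $u$ is positive and superharmonic on each side, comparison with harmonic measure gives $u\gtrsim m_+$ on $Q_2$.

On $Q_4^-$ write $u=\varphi+\psi$, where both terms solve $-\Delta(\cdot)=\lambda'(\cdot)$. The boundary values of $\varphi$ are $u$ times a cutoff that equals one on $\{x_1=0,\ |x_2|\le3\}$ and vanishes off the interface. Then $0\le\varphi\lesssim m_+$ and $\psi\ge0$. The function $\psi(x)\cosh(\sqrt{\lambda'}\,t)$ is harmonic in $(x,t)$ and vanishes on a flat part of the boundary. The boundary Harnack inequality gives $\psi\simeq m'|x_1|$ on $Q_2^-$ for some $m'\ge0$.

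With $m_-=m_++m'$ we obtain $m_-|x_1|\lesssim u\lesssim m_-$ on $Q_2^-$. Hence $|\tilde p|+|\Delta\tilde p|\lesssim m_-$ on $Q_2^+$, and so $|\nabla\tilde p|\lesssim m_-$ on $Q_1^+$. This proves (8).

Let $c^\pm$ be the mean of $w$ over $Q_1\cap\{\pm x_1>1/2\}$. The Poincaré inequality and (8) give
$$\rho^+m_+^2\|w-c^+\|_{0,Q_1^+}^2+\rho^-m_+^2\|w-c^-\|_{0,Q_1}^2\lesssim\mathcal D .$$
Hardy's inequality in the variable $x_1$, followed by the Poincaré inequality on $\{x_1<-1/2\}$, gives
$$\rho^-m_-^2\|w-c^-\|_{0,Q_1^-}^2\lesssim\rho^-m_-^2\,\|x_1\nabla w\|_{0,Q_1^-}^2\lesssim\mathcal D .$$
Since $\nabla(v-cu)=u\nabla w+(w-c)\nabla u$, we conclude that
$$\rho^+|v-c^+u|_{1,Q_1^+}^2+\rho^-|v-c^-u|_{1,Q_1}^2\lesssim\mathcal D .$$
Take $c_K=c^+$ if $G_K=Q_1^+$, and $c_K=c^-$ otherwise.

For a boundary edge, only $Q_1^-$ is present, and the argument applies with $u=\psi$ and $m_+=0$. If no edge is met, then $u\simeq m$ and $|\nabla u|\lesssim m$ on $Q_1$ for some $m>0$, and we take $c_K$ to be the mean of $w$.

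In all cases, $c_K$ is a mean of $v/u_1$ over a rectangle whose sides and distance from $\partial\Omega$ are $\gtrsim\theta d(K)$. This gives $|c_K|\le C(s)\|v\|_0$ for $d(K)\ge s$. ∎

### 5.2 The estimate (A2)

Scale so that $h_0=1$, and write $h=h_{\max}$. In this subsection $C$ and $c$ may depend on $\rho_{\max}$, and $C_\eta$ and $c_\eta$ may also depend on $\eta$. We take $h$ so small that $\mathcal T_L$ refines $\mathcal T_0'$. We take $c_0$ so small that $E_\sigma\ge a/2$ on each $H_0^1(\omega_T^5)$.

We allow $-1\le\sigma\le\lambda_{1,L}$ and $y\ge0$ in (4). Put $f=\sum_Ty_T\mathbf 1_{D_T}/|D_T|$ and $\mu_T=\ell_T(u)$. A *local solution* is a weak solution of $-\nabla\cdot(\rho\nabla U)=\sigma U+f$ on a patch that vanishes on the part of $\partial\Omega$ bordering the patch. Testing with a bump function supported in $T$, which is discrete for $u$ and smooth for $U$, gives
$$y_T\le C\|u\|_{1,T},\qquad y_T\le C\|U\|_{0,T}.\tag{9}$$

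Let $\Omega_\eta=\{x:\operatorname{dist}(x,\partial\Omega)>\eta\}$. For $v$ vanishing on $\partial\Omega$, the Friedrichs inequality gives
$$\|v\|_{0,T\setminus\Omega_\eta}\le C\eta\|v\|_{1,\omega_T^1}.\tag{10}$$
A local solution $U\ge0$ on $\omega_T^3$ is a supersolution of $-\nabla\cdot(\rho\nabla U)+U=0$. In two dimensions, the weak Harnack inequality [11, Theorem 8.18] bounds the $L^2$ norm of such a function on an interior disc by its infimum there. Applied along chains of discs, it gives
$$U\ge c_\eta\ell_T(U)\ \text{ on }\omega_T^2\cap\Omega_\eta,\qquad\|U\|_{0,\omega_T^2\cap\Omega_\eta}\le C_\eta\ell_T(U).\tag{11}$$

**Lemma 6.** *Let $u$ solve (4), and put $R=E_\sigma(u,\cdot)-b(f,\cdot)$. Then*
$$\|R\|_{H^{-1}(\omega_T^4)}\le\delta(h)\|u\|_{1,\omega_T^5},$$
*where $\delta(h)\to0$ as $h\to0$, and $\delta$ depends only on the geometric constants and $\rho_{\max}$.*

*Proof.* Put $\omega=\omega_T^5$ and normalize $\|u\|_{1,\omega}=1$. Let $\chi$ be piecewise linear on $\mathcal T_0$, equal to one on $\omega_T^4$ and zero outside $\omega$. Define $Z\in H_0^1(\omega)$ by
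$$a(Z,\varphi)=b(\sigma u+f,\chi\varphi)+\int\rho\,(u\nabla\chi\cdot\nabla\varphi-\varphi\nabla\chi\cdot\nabla u)\qquad\forall\,\varphi\in H_0^1(\omega).$$
Then $a(\chi u-Z,\varphi)=R(\chi\varphi)$.

Let $V_\omega=V_L\cap H_0^1(\omega)$. For $\varphi\in V_\omega$, (4) and (9) give $|R(\chi\varphi)|=|R(\chi\varphi-I(\chi\varphi))|\le Ch\|\varphi\|_1$. Also $\|\chi u-I(\chi u)\|_1\le Ch$. Strang's lemma yields
$$\|\chi u-Z\|_1\le C\Bigl(h+\inf_{\varphi\in V_\omega}\|Z-\varphi\|_1\Bigr).$$

Map $\omega$ piecewise affinely onto one of finitely many reference patches. The transformed coefficients range over a compact set of piecewise constant elliptic matrices. By (9) and Rellich's theorem, the right-hand sides range over a precompact subset of $H^{-1}$. Hence the functions $Z$ form a precompact subset of $H_0^1$, and the infimum tends to zero uniformly as $h\to0$. Finally, $R(\varphi)=a(\chi u-Z,\varphi)$ for $\varphi\in H_0^1(\omega_T^4)$. ∎

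The next lemma replaces the discrete maximum principle. It shows that approximate positivity improves itself, in the spirit of De Silva and Savin [8]. With $u^-=\max\{-u,0\}$, consider the condition
$$\|u\|_{1,\omega_T^5}\le M\mu_T,\qquad\|u^-\|_{0,\omega_T^5}\le\epsilon\mu_T\qquad\forall\,T\in\mathcal T_0.\tag{12}$$

**Lemma 7.** *There is a constant $M$ of type $C_\rho$ such that the following holds for every sufficiently small $\epsilon>0$, once $h$ is small in terms of $\epsilon$.*

*(a) Let $u\ne0$ satisfy (4) and (12). Then all $\mu_T$ are positive, and $\mu_{T'}\le C\mu_T$ whenever $T'$ touches $T$. On each $\omega_T^3$ there is a local solution $U_T\ge0$ with $\|u-U_T\|_{1,\omega_T^3}\le C\epsilon\mu_T$. Moreover, (12) holds with $M/2$ and $\epsilon/2$ in place of $M$ and $\epsilon$.*

*(b) If $-1\le\sigma<\lambda_{1,L}$ and $0\ne y\ge0$, then the solution of (4) satisfies (12).*

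*Proof.* In this proof $C$ and $C_\eta$ do not depend on $M$ or $\epsilon$. We assume $M\ge1$ and $\delta(h)M\le\epsilon$.

(a) If $\mu_T=0$, then $u$ vanishes on $\omega_T^5$, and by propagation it vanishes everywhere. So all $\mu_T$ are positive.

Fix $T$ and write $\mu=\mu_T$. Let $\tilde U\in u+H_0^1(\omega_T^4)$ be the local solution with the boundary values of $u$. Lemma 6 gives $\|u-\tilde U\|_1\le C\delta(h)M\mu$, so $\|\tilde U^-\|_0\le C\epsilon\mu$. Since $f\ge0$, the function $\tilde U^-$ is a subsolution of the homogeneous equation. Caccioppoli's inequality gives $\|\tilde U^-\|_{1,\omega_T^3}\le C\epsilon\mu$.

Let $Y\in\tilde U^-+H_0^1(\omega_T^3)$ solve the homogeneous equation, so that $\|Y\|_1\le C\epsilon\mu$. Then $U=\tilde U+Y$ is a local solution with nonnegative boundary values, and hence $U\ge0$. It satisfies $\|u-U\|_{1,\omega_T^3}\le C\epsilon\mu$. For small $\epsilon$ we have $\mu/2\le\ell_T(U)\le2\mu$, and (11) gives $\mu_{T'}\le C\mu$ for the neighbours $T'$.

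By Caccioppoli's inequality and (9)–(11),
$$\|u\|_{1,T}\le C\|U\|_{0,\omega_T^1}+C\epsilon\mu\le(C_\eta+C\eta M)\mu .$$
Local boundedness of solutions gives $|Y|\le C_\eta\epsilon\mu$ on $T\cap\Omega_\eta$. If $\epsilon$ is small in terms of $\eta$, then (11) shows that $\tilde U=U-Y>0$ there. Applying (10) to $\tilde U^-$, we get
$$\|u^-\|_{0,T}\le C\bigl(\eta\epsilon+\delta(h)M\bigr)\mu .$$
Sum these two bounds over the elements of $\omega_T^5$, using the comparability of neighbouring means. Choose first $\eta$ small, then $M$ large, then $\epsilon$ small, and finally $h$ small. This gives (12) with $M/2$ and $\epsilon/2$.

(b) Consider first $\sigma=-1$ and $y_T=1$ for all $T$. If $Z\in V$ solves $(a+b)(Z,\cdot)=F$, test with $e^{-\gamma|x-x_0|}Z$ for a small $\gamma>0$ of type $c_\rho$. This gives
$$\max_T\|Z\|_{1,T}\le C\max_T\|F\|_{H^{-1}(\omega_T^1)} .$$
The exact solution $u^c\ge0$ with source $f$ therefore satisfies $\|u^c\|_{1,T}\le C$. Comparison with the Dirichlet problem on $T$ gives $\ell_T(u^c)\ge c$.

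The same estimate and Lemma 6 give $\max_T\|u-u^c\|_{1,T}\le C\delta(h)\max_T\|u\|_{1,T}$. For small $h$, the left side is thus at most $C\delta(h)$. So (12) holds in this case, if $M$ is large and $h$ is small.

The set of parameters $(\sigma,y)$ in (b) is connected, and $u\ne0$ depends continuously on them. The subset on which (12) holds is nonempty and closed. By (a) it is also open, so it is the whole set. ∎

From now on $M$ is fixed and absorbed into $C$.

**Proof of (A2).** Let $u\ne0$ satisfy (4) and (12), and let $v\in V_L$. We prove (5) in three steps.

*Step 1: an identity.* Assign each node of $\mathcal T_0'$, including the boundary nodes, to an element $T\in\mathcal T_0$ that contains it. Let $\bar w$ be piecewise linear on $\mathcal T_0'$, with the value $c_T$ at the nodes assigned to $T$. Put
$$z=v-\bar wu,\qquad\mathcal J^2=\sum_T\mu_T^2\max_{T'\subset\omega_T^1}(c_T-c_{T'})^2,\qquad\mathcal N^2=\|z\|_1^2+\mathcal J^2 .$$
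On $D_T$ we have $\bar w=c_T$, so $\ell_T(z)=0$. Also $\sum_T\mu_T^2\|\nabla\bar w\|_{L^\infty(T)}^2\le C\mathcal J^2$. Since $v-c_Tu=z+(\bar w-c_T)u$, the first sum in (5) is at most $C\mathcal N^2$.

For $\varphi=2\bar wv-\bar w^2u$, direct expansion gives $E_\sigma(v)-E_\sigma(u,\varphi)=\mathcal F$, where
$$\mathcal F=\int_\Omega\rho|\nabla z|^2+2\rho\nabla\bar w\cdot(u\nabla z-z\nabla u)+\rho u^2|\nabla\bar w|^2-\sigma z^2 .$$
By (4), $E_\sigma(u,I\varphi)=\sum_Ty_T\mu_Tc_T^2$. On each element of $\mathcal T_L$,
$$|D^2\varphi|\le C|\nabla\bar w|\,(|\nabla z|+|u|\,|\nabla\bar w|).$$
Together with (12), this gives $|E_\sigma(u,\varphi-I\varphi)|\le Ch\mathcal N^2$. Therefore
$$E_\sigma(v)\ge\mathcal F+\sum_Ty_T\mu_Tc_T^2-Ch\mathcal N^2.\tag{13}$$
It remains to show that $\mathcal N^2\le C\mathcal F$.

*Step 2: comparison with positive solutions.* Let $\chi_i$ be the hat functions of all vertices of $\mathcal T_0$, with supports $\omega_i$. For each vertex choose an element $T$ containing it, and put
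$$U_i=U_T,\qquad\mu_i=\mu_T,\qquad\mathbf b_i=\nabla\log U_i,\qquad W_i=\bar w+z/U_i .$$
Replacing $u$ by $\sum_i\chi_i$ times the corresponding integrand with $U_i$ in place of $u$ changes $\mathcal F$ by at most $C\epsilon\mathcal N^2$.

Test the equation of $U_i$ with $\chi^2z^2/U_i$, where $\chi$ is a cutoff that equals one on $\omega_T^1$ and vanishes outside $\omega_T^2$. This gives the Hardy inequality
$$\|z\mathbf b_i\|_{0,\omega_i}\le C\|z\|_{1,\omega_T^2}.\tag{14}$$
Testing with $\chi_iz^2/U_i$ and using $f\ge0$ gives
$$\int\chi_i(\rho|\nabla z|^2-\sigma z^2)\ge\int\chi_i\rho|\nabla z-z\mathbf b_i|^2-\int\rho z^2\,\nabla\chi_i\cdot\mathbf b_i .$$
Both computations are valid for $z\in C_c^\infty(\Omega)$ and extend to $V$ by density. Since $U_i\nabla W_i=\nabla z-z\mathbf b_i+U_i\nabla\bar w$, we obtain
$$\mathcal F\ge\mathcal D-\int\rho z^2\sum_i\nabla\chi_i\cdot\mathbf b_i-C\epsilon\mathcal N^2,\qquad\mathcal D:=\sum_i\mathcal D_i,\quad\mathcal D_i:=\int\chi_i\rho U_i^2|\nabla W_i|^2 .$$

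By (10) and (14), the part of the middle integral outside $\Omega_\eta$ is at most $C\eta\|z\|_1^2$ in absolute value. On $T\cap\Omega_\eta$ we use $\sum_i\nabla\chi_i=0$. For two vertices $i,k$ of $T$,
$$\mathbf b_i-\mathbf b_k=\frac{\nabla(U_i-U_k)}{U_i}+\frac{(U_k-U_i)\nabla U_k}{U_iU_k}.$$
By (11), Lemma 7(a) and the embedding $H^1\subset L^6$, this has norm at most $C_\eta\epsilon$ in $L^{3/2}(T\cap\Omega_\eta)$. Also $\|z^2\|_{L^3(T)}\le C\|z\|_{1,T}^2$. Hence
$$\mathcal D\le\mathcal F+(C\eta+C_\eta\epsilon)\mathcal N^2.\tag{15}$$

*Step 3: absorption.* For $t>0$ let $S_i^t=\{\chi_i>t\}\cap\Omega_t$. For small $t$ this set contains $D_T$ for every $T\subset\omega_i$. The triangles of $\omega_i$ form an edge-connected fan. Let $\gamma_i$ be the mean of $W_i$ over one of these sets $D_T$. By (11) and the Sobolev–Poincaré inequality along chains of discs,
$$\mu_i\|W_i-\gamma_i\|_{L^4(S_i^t)}\le C_t\mathcal D_i^{1/2}.$$
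For $T\subset\omega_i$, the identity $\ell_T(z)=0$ gives
$$(c_T-\gamma_i)\,\ell_T(U_i)=\ell_T\bigl(U_i(W_i-\gamma_i)\bigr).$$
Thus $\mu_i|c_T-\gamma_i|\le C\mathcal D_i^{1/2}$, and so $\mathcal J^2\le C\mathcal D$.

Next, $z=U_i(W_i-\bar w)$ and $\|U_i\|_{L^4(\omega_i)}\le C\mu_i$. The sets $S_i^t$ cover $\Omega_t$ for $t<1/3$. With (10), this yields
$$\|z\|_0^2\le C_t\mathcal D+Ct^2\|z\|_1^2 .$$
The definition of $\mathcal F$ and (12) give
$$|z|_1^2\le C(\mathcal F_++\mathcal J^2+\|z\|_0^2),\qquad\mathcal F_+:=\max\{\mathcal F,0\}.$$
Fixing $t$ small, we obtain $\mathcal N^2\le C(\mathcal F_++\mathcal D)$. Insert (15), and choose first $\eta$ and then $\epsilon$ small. This gives $\mathcal N^2\le C\mathcal F_+$. If $\mathcal N=0$ then $\mathcal F=0$, so in every case $\mathcal N^2\le C\mathcal F$. For small $h$, (13) now gives
$$\mathcal N^2+\sum_Ty_T\mu_Tc_T^2\le CE_\sigma(v),\tag{16}$$
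which proves (5). The choices of $\epsilon$ and $h$ fix $\delta_0$.

By Lemma 7(b), all of this applies to the solutions in (A2). For two such solutions $u$ and $u'$, Lemma 7(a) and (11) give
$$\int_Tuu'\ge\int_TU_TU_T'-C\epsilon\mu_T\mu_T'\ge(c-C\epsilon)\mu_T\mu_T'\ge0,$$
provided that $\epsilon$ was chosen small enough.

Finally, take $y_T=1$ for all $T$, normalize $u$ in $L^2$, and let $\sigma\uparrow\lambda_{1,L}$ along a subsequence. The limit $u^*\ne0$ satisfies (12). It also satisfies (4) with $\sigma=\lambda_{1,L}$ and some $y\ge0$, so (16) holds for $u^*$. If $v$ is an eigenfunction for $\lambda_{1,L}$, then (16) forces $z=0$ and all $c_T$ to be equal. Hence $v$ is a multiple of $u^*$. Therefore $\lambda_{1,L}$ is simple, $u^*=\pm u_{1,L}$ and $y=0$. ∎

## 6 Conclusion

Adding local pieces of the iterate to a graded coarse space removes the factor $C_h^\rho$ from the PJD estimate of [12], together with the requirement that the coarse mesh resolve the spectral gap. Below a problem-dependent error threshold, the contraction factor depends only on the regularity of the initial mesh. Under (M), the shifted variant converges globally at a gap-independent rate, without a discrete maximum principle.

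The results concern the first eigenpair and linear elements in two dimensions. The coarse dimension grows like $\log(1/h_{\min})$. The constants are not optimized, and $\delta_0$ and $\varepsilon_0$ come from compactness arguments. We report no numerical experiments. It remains open whether the dependence on $\rho_{\max}$ and the factor $\log(2n_0)$ can be removed from Theorem 2.
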